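# Minimax Regret for Bandits with Partially Observable Confounded Data

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider a $K$-armed linear contextual bandit whose learner holds a confounded log, recording only $L$ of the $d$ covariates, and may query the logging policy. With an infinite log and a query in every round, Tennenholtz et al. (2021) obtained regret $\widetilde O\big((1+f)(d-L)\sqrt{KT}\big)$, where $f$ measures the difficulty of deconfounding. In the same setting we obtain
$$\widetilde O\Big(\sqrt{(d-L)KT}+\min\{f,\sqrt{LK}\}\sqrt T\Big).$$
Our general bound also covers finite logs, limited queries, singular designs and noise with only a finite variance. It has no polynomial burn-in term. For long enough horizons we prove a lower bound that matches it up to logarithms, for every profile of coverage and confounding strength across the arms.

## 1 Introduction

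Logs often omit variables that influenced both the logged decisions and their outcomes. A system deployed later may observe these variables, but cannot add them to the old records. Tennenholtz, Shalit, Mannor and Efroni (2021) modelled this situation as a linear bandit. They observed that the log imposes $L$ linear constraints on each arm's parameter, and that these can be estimated by querying the logging policy.

In their main theorem, the cost $f$ of estimating the constraints multiplies the cost of learning the remaining $d-L$ coordinates. The product can far exceed the regret $\widetilde O(\sqrt{dKT})$ available with no log at all. We show that **deconfounding has an additive price**, and we determine that price.

Suppose, for example, that the log has $N$ records and covers the arms evenly, that $M\le T$ queries are allowed, and that the hidden weights have norm at most $\rho\le1$. For $T\ge Kd^2/\rho^2$ and at least polylogarithmic $N$ and $M$, the minimax regret is
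$$\widetilde\Theta\left(\sqrt{KT\Big(d-L+L\min\Big\{1,\ \frac TN+\frac{\rho^2T}{M}\Big\}\Big)}\right).\tag{1}$$
Two cases illustrate our results.

**Many weak covariates.** Let the contexts be uniform on a normalized hypercube, with a large log, even coverage and a query in every round. Our regret is $\widetilde O(\sqrt{(d-L)KT})$, so the visible coordinates cost nothing. The earlier guarantee is weaker here than ignoring the log.

**One strong confounder.** Let $d-L=1$ and $\rho=1$. By (1), even an infinite log and a query in every round leave the worst-case regret at $\sqrt{dKT}$. Hence the factor $f$ cannot simply be deleted from the earlier bound.

We make three contributions. The first is a confidence interval that corrects for estimated constraints without amplifying their error (Sections 3 and 4). The second is a polynomial-time algorithm with an additive regret bound (Section 5). The third is the matching lower bound (Section 6). All proofs are in the appendices.

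## 2 Problem Setting

**Notations.** We write $\|y\|$ for the Euclidean norm, $\|y\|_A^2=y^\top Ay$, and $A^\dagger$ for the pseudoinverse. The letter $c$ denotes positive universal constants, and $\widetilde O$ hides logarithmic factors. For positive semidefinite $L\times L$ matrices, let
$$\operatorname{df}(U,\Lambda)=\operatorname{tr}\big(U(U+\Lambda)^\dagger\big).$$

**Setup.** Let $K\ge2$, $L\ge1$ and $h=d-L\ge1$. In round $t\le T$, a context $x_t=(x_t^{\rm o},x_t^{\rm h})\in\mathbb R^L\times\mathbb R^h$ is drawn from a fixed unknown law, independently of the past. The learner sees all of $x_t$, chooses $a_t\in[K]$, and receives $r_t=\langle x_t,w_{a_t}\rangle+\eta_t$. Given the past, the context and the action, $\eta_t$ has mean zero and variance at most one. This includes $1$-subgaussian noise.

Split $w_a=(u_a,v_a)$ into visible and hidden parts. We assume $\|w_a\|\le S$ for a known $S\ge1$, and that all contexts satisfy $\|x\|\le1$ and $|\langle x,w_a\rangle|\le1$. The regret is
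$$\operatorname{Regret}(T)=\sum_{t=1}^T\Big(\max_a\langle x_t,w_a\rangle-\langle x_t,w_{a_t}\rangle\Big).$$

The log consists of $N$ i.i.d. records $(x^{\rm o},A,r)$ and is independent of the online environment. It follows the same context and reward model, with $A\sim\pi_b(\cdot\mid x)$ for an unknown policy $\pi_b$ that sees the whole context. The value $N=\infty$ means that the law of a record is known.

In at most $M\le T$ rounds, the learner may query $\pi_b$ at the current context. The answer $\omega\in[0,1]^K$ is drawn from a fixed kernel with $\mathbb E[\omega(a)\mid x]=\pi_b(a\mid x)$. A *standard query* returns the indicator vector of one action drawn from $\pi_b(\cdot\mid x)$. Tennenholtz et al. study $N=\infty$ and $M=T$ with standard queries.

For a policy $\pi$, define
$$\Sigma=\mathbb E[x^{\rm o}x^{{\rm o}\top}],\quad \Sigma_a^\pi=\mathbb E[\pi(a\mid x)x^{\rm o}x^{{\rm o}\top}],\quad G_a=\Sigma_a^{\pi_b},\quad C_a=\mathbb E[\pi_b(a\mid x)x^{\rm o}x^{{\rm h}\top}].$$

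**Assumption 1.** The learner is given matrices $Q_a$ and numbers $\rho_a>0$ such that
$$v_av_a^\top\preceq Q_a,\qquad \mathbb E\big[\omega(a)^2\|x^{\rm h}\|_{Q_a}^2\,x^{\rm o}x^{{\rm o}\top}\big]\preceq\rho_a^2G_a .$$

This does not restrict the model, since $Q_a=S^2I$ and $\rho_a=S$ always qualify. If it is known that $\|v_a\|\le s_a$ and $\|x^{\rm h}\|\le s$, one may take $Q_a=s_a^2I$ and $\rho_a=s_as$.

## 3 From Confounded Data to Noisy Side Information

Fix an arm $a$ and drop its index. For a record, put $\xi=\mathbf 1\{A=a\}x^{\rm o}$. The constraint found by Tennenholtz et al. is
$$\mathbb E[\xi r]=Gu+Cv.$$
If these moments were known and $G$ were invertible, only $v$ would remain to be learned. We need a version that uses samples and allows $G$ to be singular.

Take three disjoint sets of $n_1$ records and two disjoint sets of $n_2$ queried rounds. A subscript $+$ adds $I/n_1$ to a matrix, so $G_+=G+I/n_1$. Put
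$$\tau=\frac{S^2}{n_1}+\frac{\rho^2}{n_2}.$$

The first set of records gives an approximate inverse of $G$:
$$\Gamma_0=0,\qquad \Gamma_i=\Gamma_{i-1}+\tfrac12\big(I-\xi_i\xi_i^\top\Gamma_{i-1}\big),\qquad \Gamma=\frac1{n_1}\sum_{i=0}^{n_1-1}\Gamma_i .$$
Let $\hat G'$ be the average of $\xi\xi^\top$ over the second set. Let $\hat G$ and $\hat g$ be the averages of $\xi\xi^\top$ and $\xi r$ over the third. Let $\hat C'$ and $\hat C$ be the averages of $\omega(a)x^{\rm o}x^{{\rm h}\top}$ over the two query sets.

For $\zeta=(\zeta^{\rm o},\zeta^{\rm h})\in\mathbb R^d$, define two versions of the residual hidden feature:
$$z(\zeta)=Q^{1/2}(\zeta^{\rm h}-\hat C^\top\Gamma\zeta^{\rm o}),\qquad z'(\zeta)=Q^{1/2}(\zeta^{\rm h}-\hat C'^\top\Gamma\zeta^{\rm o}).$$
Define the matrix $\Psi\succeq0$ by
$$\|y\|_\Psi^2=S^2\|y-\hat G\Gamma y\|^2+\tau\|\Gamma y\|_{\hat G_+}^2 .$$

**Proposition 1 (Noisy side information).** Conditionally on $\Gamma$, for each $\zeta\in\mathbb R^d$, with probability at least $11/12$,
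$$\big|\langle\zeta,w\rangle-\langle\Gamma\zeta^{\rm o},\hat g\rangle\big|\le\|z(\zeta)\|+35\|\zeta^{\rm o}\|_\Psi .$$

The log therefore predicts $\langle\zeta,w\rangle$ well when both terms on the right are small, and the learner can compute both.

## 4 Confidence Intervals with Noisy Side Information

To estimate $\langle x,w\rangle$, we write $x$ as a combination of played contexts plus a remainder $\zeta$. Online rewards estimate the first part, and Proposition 1 handles the remainder.

The difficulty is that the combination depends on the estimated constraint, so it is correlated with that constraint's error. Treating this error as arbitrary misspecification can inflate it by $\sqrt h$. We instead choose the combination using $z'$ and measure its quality using $z$.

**Algorithm 1: Deconfounded Intervals.** *Input:* a policy $\pi$ and sizes $n,n_1,n_2$ with $n_2\le n$.

1. Play $\pi$ for $3n$ rounds, querying in the first $2n_2$. With $3n_1$ unused records, form the quantities of Section 3 for every arm.
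2. Let $(x_i,a_i,r_i)_{i\le n}$ be the last $n$ rounds. For each arm $a$, set $\tilde x_i=\mathbf 1\{a_i=a\}x_i$ and
$$\Lambda=\hat G'_+/\tau,\qquad\phi(x)=\big(z'(x),\Lambda^{-1/2}x^{\rm o}\big),\qquad V=I+\sum_{i\le n}\phi(\tilde x_i)\phi(\tilde x_i)^\top .$$
3. For any $x$, set
$$\beta_i=\phi(\tilde x_i)^\top V^{-1}\phi(x),\qquad\zeta=x-\sum_{i\le n}\beta_i\tilde x_i,\qquad s_a(x)^2=\|\beta\|^2+\|z(\zeta)\|^2+\|\zeta^{\rm o}\|_\Psi^2 .$$
4. Return, for $(x,a)$, the interval with the following endpoints, clipped to $[-1,1]$:
$$\sum_{i\le n}\beta_ir_i+\langle\Gamma\zeta^{\rm o},\hat g\rangle\pm36\,s_a(x).$$

**Proposition 2.** For every fixed policy $\pi$ and arm $a$, the following hold.

(i) At each fixed context $x$, the interval contains $\langle x,w_a\rangle$ with probability at least $7/8$.

(ii) Averaging over the data and an independent context $x$,
$$\mathbb E\big[\pi(a\mid x)\min\{1,s_a(x)^2\}\big]\le\frac4{n+1}\Big(h+80\operatorname{df}\big((n+1)\tau_a\Sigma_a^\pi,\,G_a\big)\Big).$$

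The hidden dimension and the error in the constraint enter (ii) as separate summands. This is the source of the additive regret bound.

## 5 Deconfounding at an Additive Price

Proposition 2 controls the average width under the policy played, whereas elimination needs every surviving arm to have a short interval. We obtain this by repeatedly setting aside, at each context, the half of the arms with the shortest intervals.

Let $J=\lfloor\log_2K\rfloor+1$, and let $k$ be the smallest odd integer with $k\ge8\ln(2KT^2/\delta)$. Let $H\ge0$ be the largest integer with $3Jk(2^H-1)\le T$, and put $B=HJk$. Then $B$ is polylogarithmic and $3B\le T$. All sets below are functions of the context and are evaluated only when a context arrives.

**Algorithm 2: Elimination with Confounded Data.** Start with $\mathcal A_1(x)=[K]$. For epochs $e=1,\dots,H$:

1. Set $n=2^{e-1}$, $n_1=\lfloor N/(3B)\rfloor$, $n_2=\min\{n,\lfloor M/(2B)\rfloor\}$ and $\mathcal U_1(x)=\mathcal A_e(x)$.
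2. For stages $j=1,\dots,J$:
   - Let $\pi_j(\cdot\mid x)$ be uniform on $\mathcal U_j(x)$, or on $\mathcal A_e(x)$ if $\mathcal U_j(x)$ is empty.
   - Run Algorithm 1 with $\pi_j$ a total of $k$ times. Let $\mathcal I_j(x,a)$ extend from the median lower endpoint to the median upper endpoint.
   - Form $\mathcal U_{j+1}(x)$ by removing from $\mathcal U_j(x)$ the $\lceil|\mathcal U_j(x)|/2\rceil$ arms with the shortest intervals. For each removed arm, set $\mathcal I(x,a)=\mathcal I_j(x,a)$.
3. Set $\mathcal A_{e+1}(x)=\{a\in\mathcal A_e(x):\max\mathcal I(x,a)\ge\min\mathcal I(x,a')\text{ for all }a'\in\mathcal A_e(x)\}$.

In the remaining rounds, play any arm of $\mathcal A_{H+1}(x_t)$.

Each run of Algorithm 1 produces one linear form and one quadratic form per arm, so Algorithm 2 takes polynomial time. Its regret depends on the *deconfounding dimension*
$$D=\sup_\pi\sum_{a=1}^K\operatorname{df}(\kappa_a\Sigma_a^\pi,G_a),\qquad \kappa_a=T\Big(\frac{S^2}N+\frac{\rho_a^2}M\Big).$$
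The learner does not need to know $D$.

**Theorem 1.** Let $\delta\in(0,1)$ and $N,M\ge3B$. Under Assumption 1, with probability at least $1-\delta$, Algorithm 2 satisfies
$$\operatorname{Regret}(T)\le c\,(\log K)^{3/2}\sqrt{T\log(KT/\delta)\,\big(K(d-L)+D\log T\big)} .$$
Moreover, with $\mu_a=\lambda_{\min}(G_a)$ and the convention $1/0=\infty$,
$$D\le\min\Big\{KL,\ \max_a\frac{\kappa_a}{\mu_a}\Big\}.\tag{2}$$

When $N=\infty$, the algorithm is run on $\max\{3B,\lceil S^2M/\min_a\rho_a^2\rceil\}$ simulated records. This at most doubles each $\kappa_a$, so the theorem still holds. By (2), the bound never exceeds $\widetilde O(\sqrt{dKT})$.

### 5.1 Case Study: An Infinite Log and One Query per Round

Let $N=\infty$ and $M=T$, with standard queries and all $\mu_a>0$. Let $R_{11}(a)$ and $R_{22}(a)$ be the second-moment matrices of $x^{\rm o}$ and $x^{\rm h}$ given $A=a$. In our normalization, Theorem 2 of Tennenholtz et al. (2021) gives
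$$\widetilde O\big((1+Sf)\,h\sqrt{KT}\big),\qquad f=\max_a\frac{\big(\operatorname{tr}R_{11}(a)\operatorname{tr}R_{22}(a)\big)^{1/4}}{\mu_a}.\tag{3}$$
Their algorithm uses $f$ in its confidence radius.

**Corollary 1.** Given the same input $f$, Algorithm 2 achieves, with probability at least $1-\delta$,
$$\operatorname{Regret}(T)\le\widetilde O\Big(\sqrt{hKT}+\min\big\{SfL^{-1/4},\sqrt{LK}\big\}\sqrt T\Big).$$

The first term of (3) shrinks by a factor $\sqrt h$, and the second by a factor of at least $h\sqrt K L^{1/4}$.

Theorem 1 can give a larger gain. Let $S=1$, let $x$ be uniform on $\{\pm d^{-1/2}\}^d$, and suppose $\pi_b(a\mid x)\ge1/(2K)$. We may take $Q_a=I$ and $\rho_a^2=h/d$, while $\mu_a\ge1/(2Kd)$. Thus $D\le2Kh$, and the regret is $\widetilde O(\sqrt{hKT})$. A finite log with $N\ge Td/h$ gives the same rate. In contrast, $\sum_aG_a=I/d$ forces $\min_a\mu_a\le1/(Kd)$, so (3) has $f\ge K\sqrt d\,(Lh)^{1/4}$.

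## 6 A Matching Lower Bound

Fix coverage levels $\gamma_a>0$ with $\sum_a\gamma_a\le1/2$, and strengths $\rho_a\in(0,1]$. Let $\mathcal P(\gamma,\rho)$ contain all instances with $S=1$, standard queries, and
$$G_a\succeq\gamma_a\Sigma,\qquad\|v_a\|\le\rho_a\qquad\text{for all }a.$$
Since $\sum_aG_a=\Sigma$, the condition on $\sum_a\gamma_a$ loses at most a factor of two in coverage. Define
$$\nu_a=\frac T{\gamma_a}\Big(\frac1N+\frac{\rho_a^2}M\Big),\qquad K_*=\max_{1\le i\le K}\min\{i,\nu_{(i)}\},$$
where $\nu_{(1)}\ge\dots\ge\nu_{(K)}$ are the sorted values. One can read $K_*$ as the effective number of arms whose visible weights must still be learned.

**Theorem 2.** If $T\ge Kd^2/\min_a\rho_a^2$, then every algorithm has
$$\sup_{\mathcal P(\gamma,\rho)}\mathbb E\operatorname{Regret}(T)\ge c\sqrt{T\big(K(d-L)+K_*L\big)} .$$
This holds for all $1\le N\le\infty$ and $1\le M\le T$, even if the context law is known and the queries are chosen adaptively. Conversely, if $N,M\ge3B$, Algorithm 2 with $\delta=1/T$ attains this rate on $\mathcal P(\gamma,\rho)$ up to logarithmic factors.

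Taking $\gamma_a=1/(2K)$ and $\rho_a=\rho$ gives (1). In the hard instances, the logging policy selects on one hidden coordinate just enough to cancel a change in the visible weights. The law of the log then stays exactly the same.

## 7 Related Work

The model, the linear constraint and the use of queries are due to Tennenholtz et al. (2021). We know of no later improvement of their bound. Without a log, the methods of Auer (2002) and Chu et al. (2011) give $\widetilde O(\sqrt{dKT})$. With exactly known constraints, the same methods give $\widetilde O(\sqrt{hKT})$, so our contribution concerns estimated constraints. Lattimore et al. (2020) study the amplification of misspecification that Section 4 avoids.

Bandits with unconfounded logs were studied by Shivaswamy and Joachims (2012) and, for linear rewards under partial coverage, by Chandak et al. (2026). Cheung and Lyu (2024) and Han et al. (2026) allow a bounded bias. Their water-filling quantities play roles similar to $K_*$ and $D$, but their models have no queries with which to remove the bias.

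The closest statistical result is that of Risebrow and Berrett (2026). For regression with covariates missing completely at random, they show that the minimax risk splits into a known-covariance term and a covariance-estimation term. Our bound has an analogous form, in a problem with selection on the missing covariates and a cost for exploration.

Several of our tools are borrowed. Using independent copies of an estimated regressor follows split-sample instrumental variables (Angrist and Krueger, 1995). Bounding bias by an observable remainder resembles residual balancing (Athey et al., 2018). The matrix $\Gamma$ is averaged stochastic approximation (Bach and Moulines, 2013), and the exchangeability argument follows the style of Mourtada and Rosasco (2022). Confidence boosting by medians goes back to Nemirovsky and Yudin (1983). Our halving step resembles that of Karnin et al. (2013), with widths in place of rewards, and serves the purpose of the distributional designs of Ruan et al. (2021). The lower bound uses the averaging argument of Auer et al. (2002).

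## 8 Discussion and Future Work

We have determined, up to logarithms, the minimax value of a confounded log and a budget of queries. Two further points concern what the learner knows.

**Unknown confounding strength.** For long horizons, the inputs of Assumption 1 can be learned. Let $\bar\rho_a\ge0$ be the smallest number satisfying its second inequality with $Q_a=v_av_a^\top$. Then $\bar\rho_a\le\sup_x|\langle x^{\rm h},v_a\rangle|$.

**Proposition 3.** Let $N=\infty$ and $M=T$. There is an algorithm that is given neither $Q_a$ nor $\rho_a$ and has the following property. For each $\delta$ and each instance with $\mathbb E[xx^\top]\succ0$ and all $G_a\succ0$, the bound of Theorem 1 holds with $\rho_a=\bar\rho_a$ for all sufficiently large $T$.

**A known logging policy.** If $\pi_b$ can be evaluated, take $\omega=\pi_b(\cdot\mid x)$. Assumption 1 then holds with $Q_a=S^2I$ and $\rho_a^2=S^2\sup_x\pi_b(a\mid x)$. For $S=1$, $N=\infty$, $M=T$ and action probabilities of order $1/K$, we get $D=O(L)$. The visible coordinates are then paid for once, rather than once per arm.

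**Future work.** Theorem 2 leaves open the logarithmic factors and the exact rate at short horizons. It is a statement about classes of instances, and optimality for each individual context law also remains open.

## Appendix A: Overview and Useful Results

This appendix collects the matrix facts we need. Appendices B and C analyze the intervals, D and E prove the upper bounds, F proves Theorem 2, and G proves Proposition 3.

**Properties of df.** For $\Lambda\succ0$, we have $\operatorname{df}(U,\Lambda)=\sum_i\lambda_i/(1+\lambda_i)$, where the $\lambda_i$ are the eigenvalues of $\Lambda^{-1/2}U\Lambda^{-1/2}$. In general, $\operatorname{df}(U,\Lambda)=\lim_{\epsilon\downarrow0}\operatorname{df}(U,\Lambda+\epsilon I)$. Consequently:

- $\operatorname{df}$ is at most $L$, is concave and nondecreasing in $U$, and is nonincreasing in $\Lambda$.
- It is unchanged when both arguments are multiplied by the same positive number.
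- The map $t\mapsto\operatorname{df}(tU,\Lambda)$ is subadditive, and $\operatorname{df}(tU,\Lambda)\le t\operatorname{df}(U,\Lambda)$ for $t\ge1$.
- $\operatorname{df}(U,\Lambda)\le\operatorname{tr}(U\Lambda^\dagger)$ whenever the range of $U$ lies in that of $\Lambda$.

**Parallel sums** (Anderson and Duffin, 1969). For $\Lambda\succ0$, let
$$P(U,\Lambda)=U-U(U+\Lambda)^{-1}U=U(U+\Lambda)^{-1}\Lambda .$$
Then $\operatorname{tr}(\Lambda^{-1}P(U,\Lambda))=\operatorname{df}(U,\Lambda)$. Also $y^\top P(U,\Lambda)y=\min_{y'}\{\|y-y'\|_U^2+\|y'\|_\Lambda^2\}$, so $P$ is jointly concave in the semidefinite order.

In the next two lemmas, the $\xi_i$ are i.i.d. with $\|\xi_i\|\le1$ and $\mathbb E[\xi_i\xi_i^\top]=G$.

**Lemma 1.** For a fixed matrix $F\succeq I$, we have $\mathbb E\big(F+\sum_{i\le n}\xi_i\xi_i^\top\big)^{-1}\preceq(F+nG/2)^{-1}$.

*Proof.* Since $\xi^\top F^{-1}\xi\le1$, the Sherman–Morrison formula gives
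$$\mathbb E(F+\xi\xi^\top)^{-1}\preceq F^{-1}-\tfrac12F^{-1}GF^{-1}\preceq(F+G/2)^{-1}.$$
The last step uses $I-X\preceq(I+X)^{-1}$ for $X\succeq0$. Now integrate out the $\xi_i$ one at a time. ∎

**Lemma 2.** Fix $y\in\mathbb R^L$ and let $q=\|y\|_{G_+^{-1}}^2$. Then
$$\mathbb E\|\Gamma y\|_{G_+}^2\le9q,\qquad\mathbb E\|y-G\Gamma y\|^2\le24q/n_1 .$$

*Proof.* Put $\alpha_i=\Gamma_iy$, so that $\mathbb E\alpha_i=\frac12\sum_{l<i}(I-G/2)^ly$. For $\lambda\in[0,1]$ and $i\le n_1$,
$$\tfrac12\sum_{l<i}(1-\lambda/2)^l\le\min\{n_1,1/\lambda\}\le\frac2{\lambda+1/n_1}.$$
Hence $\mathbb E\langle\alpha_i,y\rangle\le2q$. Also $\|y\|^2\le2q$, because $G_+\preceq2I$. Expanding the recursion and using $\|\xi_i\|\le1$,
$$\|\alpha_i\|^2\le\|\alpha_{i-1}\|^2+\langle\alpha_{i-1},y\rangle-\tfrac12\langle\xi_i,\alpha_{i-1}\rangle^2+\tfrac12\|y\|^2 .$$
Taking expectations and summing gives
$$\mathbb E\|\alpha_i\|^2+\tfrac12\sum_{l<i}\mathbb E\|\alpha_l\|_G^2\le3iq\qquad(i\le n_1).\tag{4}$$
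By convexity, $\mathbb E\|\Gamma y\|_G^2\le6q$ and $\mathbb E\|\Gamma y\|^2\le3n_1q$. This proves the first claim.

Summing the recursion itself gives
$$n_1(y-G\Gamma y)=2\alpha_{n_1}+\sum_{i=1}^{n_1}(\xi_i\xi_i^\top-G)\alpha_{i-1}.$$
The summands are martingale differences with second moments at most $\mathbb E\|\alpha_{i-1}\|_G^2$. The right side therefore has second moment at most $8\mathbb E\|\alpha_{n_1}\|^2+2\sum_{l<n_1}\mathbb E\|\alpha_l\|_G^2$. By (4), this is at most $24n_1q$. ∎

## Appendix B: Proof of Proposition 1

Put $\alpha=\Gamma\zeta^{\rm o}$. Then
$$\langle\zeta,w\rangle-\langle\alpha,\hat g\rangle=\langle\zeta^{\rm h}-\hat C^\top\alpha,v\rangle+\langle\zeta^{\rm o}-\hat G\alpha,u\rangle+Z,\qquad Z=\langle\alpha,\hat Cv\rangle-\langle\alpha,\hat g-\hat Gu\rangle .$$
Since $vv^\top\preceq Q$, the first term is at most $\|z(\zeta)\|$ in absolute value. The second is at most $S\|\zeta^{\rm o}-\hat G\alpha\|$ in absolute value.

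The two parts of $Z$ are independent averages, of $\omega(a)\langle\alpha,x^{\rm o}\rangle\langle x^{\rm h},v\rangle$ and of $\langle\alpha,\xi\rangle(\langle x^{\rm h},v\rangle+\eta)$ respectively. Both have mean $\alpha^\top Cv$. By Assumption 1,
$$\mathbb EZ^2\le\Big(\frac{\rho^2}{n_2}+\frac{S^2+1}{n_1}\Big)\|\alpha\|_G^2\le2\tau\|\alpha\|_G^2 .$$
Next, $\|\alpha\|_{\hat G}^2$ has mean $\|\alpha\|_G^2$ and variance at most $\|\alpha\|^2\|\alpha\|_G^2/n_1$. By Chebyshev's inequality, each of the following fails with probability at most $1/24$:
$$Z^2\le48\tau\|\alpha\|_G^2,\qquad\|\alpha\|_G^2\le\|\alpha\|_{\hat G}^2+\sqrt{24/n_1}\,\|\alpha\|\,\|\alpha\|_G .$$
By the AM–GM inequality, the second implies $\|\alpha\|_G^2\le24\|\alpha\|_{\hat G_+}^2$. Together they give $|Z|\le34\sqrt\tau\|\alpha\|_{\hat G_+}$. The claim follows from Cauchy–Schwarz and $1+34^2\le35^2$. ∎

## Appendix C: Proof of Proposition 2

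**Part (i).** The center of the interval differs from $\langle x,w\rangle$ by
$$\sum_i\beta_i\eta_i+\big(\langle\Gamma\zeta^{\rm o},\hat g\rangle-\langle\zeta,w\rangle\big),$$
because $\beta_i=0$ when $a_i\ne a$.

Within one run, later contexts and actions are independent of earlier rewards. Hence the $\eta_i$ remain martingale differences after conditioning on the side data and on all $(x_i,a_i)$. By Chebyshev's inequality, $|\sum_i\beta_i\eta_i|\le5\|\beta\|$ except with probability $1/25$.

The pair $(\Gamma,\zeta)$ is independent of $(\hat g,\hat G,\hat C)$, so Proposition 1 bounds the second term except with probability $1/12$. We conclude using $1/25+1/12<1/8$ and $5^2+1+35^2\le36^2$.

**Part (ii).** We proceed in four steps.

*Step 1: separating the two errors.* Let $\ell=\|\phi(x)\|_{V^{-1}}^2$. Since $\phi$ is linear, $\phi(\zeta)=V^{-1}\phi(x)$. Therefore
$$\|\beta\|^2+\|\phi(\zeta)\|^2=\phi(x)^\top V^{-1}\big((V-I)+I\big)V^{-1}\phi(x)=\ell .$$
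Also $\|z'(\zeta)\|\le\|\phi(\zeta)\|$ and $z(\zeta)=z'(\zeta)+Q^{1/2}(\hat C'-\hat C)^\top\Gamma\zeta^{\rm o}$. It follows that
$$s_a(x)^2\le2\ell+\|\zeta^{\rm o}\|_\Theta^2,\qquad\Theta=\Psi+2\Gamma^\top(\hat C'-\hat C)Q(\hat C'-\hat C)^\top\Gamma .\tag{5}$$

*Step 2: the mean of $\Theta$.* Fix $y$, and put $\alpha=\Gamma y$ and $q=\|y\|_{G_+^{-1}}^2$. Conditioning on $\Gamma$ and applying Lemma 2 and Assumption 1 gives
$$\begin{aligned}
S^2\,\mathbb E\|y-\hat G\alpha\|^2&\le S^2\big(\mathbb E\|y-G\alpha\|^2+\mathbb E\|\alpha\|_G^2/n_1\big)\le33\tau q,\\
\tau\,\mathbb E\|\alpha\|_{\hat G_+}^2&=\tau\,\mathbb E\|\alpha\|_{G_+}^2\le9\tau q,\\
2\,\mathbb E\|(\hat C'-\hat C)^\top\alpha\|_Q^2&\le(4\rho^2/n_2)\,\mathbb E\|\alpha\|_G^2\le36\tau q .
\end{aligned}$$
With $\bar\Lambda=\mathbb E\Lambda=G_+/\tau$, we obtain
$$\mathbb E\Theta\preceq78\,\bar\Lambda^{-1}.\tag{6}$$

*Step 3: leaving one point out.* Let $\tilde x_{n+1}$ be an independent copy of $\tilde x_1$. Since $s_a(0)=0$, the left side of (ii) equals $\mathbb E\min\{1,s_a(\tilde x_{n+1})^2\}$. Evaluate $\beta,\zeta,\ell$ at $\tilde x_{n+1}$.

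Let $\Phi$ and $X$ have rows $\phi(\tilde x_i)^\top$ and $\tilde x_i^{{\rm o}\top}$ for $i\le n+1$, and put
$$R=(I+\Phi\Phi^\top)^{-1}=I-\Phi(I+\Phi^\top\Phi)^{-1}\Phi^\top .$$
By Sherman–Morrison, the last row of $R$ is $(-\beta^\top,1)/(1+\ell)$. Thus the last diagonal entry of $I-R$ is $\ell/(1+\ell)$, and the last row of $RX$ is $\zeta^{{\rm o}\top}/(1+\ell)$. Moreover,
$$\min\{1,s_a(\tilde x_{n+1})^2\}\le\frac{4\ell}{1+\ell}+\frac{4\|\zeta^{\rm o}\|_\Theta^2}{(1+\ell)^2}.$$
This follows from (5) if $\ell\le1$, and is immediate if $\ell>1$. Given the side data, the $n+1$ points are exchangeable. Hence
$$\mathbb E\min\{1,s_a(\tilde x_{n+1})^2\}\le\frac4{n+1}\,\mathbb E\big[\operatorname{tr}(I-R)+\operatorname{tr}(\Theta X^\top R^2X)\big].\tag{7}$$

*Step 4: removing the estimated hidden features.* Put $U=X^\top X$ and
$$R_0=(I+X\Lambda^{-1}X^\top)^{-1}=I-X(U+\Lambda)^{-1}X^\top .$$
The matrix $\Phi\Phi^\top-X\Lambda^{-1}X^\top$ is the Gram matrix of the vectors $z'(\tilde x_i)\in\mathbb R^h$. Therefore $R^2\preceq R\preceq R_0\preceq I$, and $R_0-R$ has rank at most $h$. This gives
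$$\operatorname{tr}(I-R)\le h+\operatorname{df}(U,\Lambda),\qquad X^\top R^2X\preceq X^\top R_0X=P(U,\Lambda).$$

The right sides no longer involve $\hat C'$ or $\Gamma$. In fact, $\Theta$, $U$ and $\Lambda$ are mutually independent, since they use disjoint data. Let $\bar U=\mathbb EU=(n+1)\Sigma_a^\pi$. By (6) and the concavity of $P$,
$$\mathbb E\operatorname{tr}\big(\Theta P(U,\Lambda)\big)\le78\operatorname{tr}\big(\bar\Lambda^{-1}P(\bar U,\bar\Lambda)\big)=78\operatorname{df}(\bar U,\bar\Lambda).$$
Lemma 1 with $F=I+n_1\tau U$ gives $\mathbb E[(U+\Lambda)^{-1}\mid U]\preceq2(U+\bar\Lambda)^{-1}$. By concavity in $U$, it follows that $\mathbb E\operatorname{df}(U,\Lambda)\le2\operatorname{df}(\bar U,\bar\Lambda)$.

Substitute these bounds into (7), and use $\operatorname{df}(\bar U,\bar\Lambda)\le\operatorname{df}((n+1)\tau\Sigma_a^\pi,G)$. ∎

## Appendix D: Proof of Theorem 1

Algorithm 2 calls Algorithm 1 exactly $B$ times, so it respects both budgets. Since $|\mathcal U_{j+1}(x)|=\lfloor|\mathcal U_j(x)|/2\rfloor$, every surviving arm receives an interval within $J$ stages. An arm with the largest lower endpoint always survives.

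**The good event.** Fix a stage and condition on all data used before it. Its policy $\pi_j$ is then fixed, and its records are fresh. Let $m_j(x,a)$ be the conditional expected length of the interval from one run. Lengths do not depend on rewards, so this is the same for all $k$ runs.

Fix $(x,a)$. Call a run *good* if its interval contains $\langle x,w_a\rangle$ and has length at most $8m_j(x,a)$. By Proposition 2(i) and Markov's inequality, each run is good with probability at least $3/4$, given the earlier runs. By the Azuma–Hoeffding inequality, more than half are good except with probability $e^{-k/8}$. In that case
$$\langle x,w_a\rangle\in\mathcal I_j(x,a),\qquad|\mathcal I_j(x,a)|\le16\,m_j(x,a).\tag{8}$$

Each $x_t$ is independent of the stages completed before round $t$. Let $\mathcal G$ be the event that (8) holds at $x=x_t$ for all $t$, all arms and all such stages. A union bound gives $\Pr(\mathcal G^c)\le KT^2e^{-k/8}\le\delta/2$.

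**Regret in one round.** Treat the final rounds as epoch $H+1$. Let $t$ lie in epoch $e+1$ with $e\ge1$, and let $j$ index the stages of epoch $e$. On $\mathcal G$, an optimal arm $a^*$ for $x_t$ is never eliminated. Since $a_t$ survived epoch $e$, its gap is at most $|\mathcal I(x_t,a_t)|+|\mathcal I(x_t,a^*)|$.

An arm removed in stage $j$ has an interval at most twice as long as the average over $\mathcal U_j(x_t)$, because at least half of those arms have intervals at least as long. By (8), the gap is therefore at most $W_e(x_t)$, where
$$W_e(x)=\min\Big\{2,\ 64\sum_{j=1}^J\sum_a\pi_j(a\mid x)\,m_j(x,a)\Big\}.$$

**The mean of $W_e$.** Let $n=2^{e-1}$. Since $3Jkn\le T$, we have $nB\le HT/3$. Also $n_1\ge N/(6B)$ and $n_2\ge\min\{n,M/(4B)\}$. Using $M\le T$, we get
$$\frac n{n_1}\le\frac{2HT}N,\qquad\frac n{n_2}\le\frac{2HT}M,\qquad(n+1)\tau_a\le4H\kappa_a .$$
An interval from one run has length at most $72\min\{1,s_a(x)\}$. Jensen's inequality and Proposition 2(ii) now give, for every realization of the policies $\pi_j$,
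$$\mathbb E_xW_e(x)\le64\cdot72\,J\sqrt{\frac{4(Kh+320HD)}{n}} .\tag{9}$$

**Summation.** The first epoch costs at most $2\min\{T,3Jk\}\le2\sqrt{3JkT}$. This settles the case $H=0$, so let $H\ge1$.

A variable $W\in[0,2]$ satisfies $\mathbb Ee^{W/2}\le e^{\mathbb EW}$. Apply this conditionally in each round and use Markov's inequality. With probability at least $1-\delta/2$, the sum of the $W_e(x_t)$ is at most twice the sum of their conditional means, plus $2\ln(2/\delta)$. The last term is at most $k\le\sqrt{kT}$.

Epoch $e+1$ has at most $6Jk\,2^{e-1}$ rounds. By (9), the conditional means sum to at most
$$cJ^2k\sqrt{Kh+HD}\,\sum_{e=1}^H2^{(e-1)/2}\le c'J^{3/2}\sqrt{kT(Kh+HD)} .$$
Since $H\le\log_2T$, the regret bound follows.

Finally, each summand of $D$ is at most $\min\{L,\kappa_a\operatorname{tr}(\Sigma_a^\pi)/\mu_a\}$, and $\sum_a\operatorname{tr}\Sigma_a^\pi\le1$. This proves (2). ∎

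## Appendix E: Proof of Corollary 1

Let $p_a=\Pr(A=a)$, $\lambda_a=\lambda_{\min}(R_{11}(a))$ and $t_a=\operatorname{tr}R_{22}(a)$, so that $\mu_a=p_a\lambda_a$. For standard queries, $\omega(a)^2=\omega(a)$. The matrix $\mathbb E[\omega(a)\|x^{\rm h}\|^2x^{\rm o}x^{{\rm o}\top}]$ is bounded above both by $G_a$ and by $p_at_aI\preceq(t_a/\lambda_a)G_a$.

Since $\lambda_a\le\operatorname{tr}R_{11}(a)/L$,
$$\min\{1,t_a/\lambda_a\}\le\sqrt{t_a/\lambda_a}=\mu_a\cdot\frac{p_a\sqrt{\lambda_at_a}}{\mu_a^2}\le\frac{\mu_af^2}{\sqrt L}.$$
Thus Assumption 1 holds with $Q_a=S^2I$ and $\rho_a^2=\mu_a(1+S^2f^2/\sqrt L)$. These inputs can be computed from $S$, $f$ and the log. Here $\kappa_a=\rho_a^2$, so (2) gives $D\le\min\{KL,1+S^2f^2/\sqrt L\}$. Since $M=T\ge3B$, Theorem 1 applies. ∎

## Appendix F: Proof of Theorem 2

### F.1 Upper bound

Take $Q_a=\rho_a^2I$. Since $\Sigma_a^\pi\preceq\Sigma$ and $G_a\succeq\gamma_a\Sigma$,
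$$\operatorname{df}(\kappa_a\Sigma_a^\pi,G_a)\le\min\{L,\ \nu_a\operatorname{tr}(\Sigma_a^\pi\Sigma^\dagger)\},\qquad\sum_a\operatorname{tr}(\Sigma_a^\pi\Sigma^\dagger)\le L .$$
By the definition of $K_*$, at most $K_*$ arms have $\nu_a>K_*$. These contribute at most $K_*L$ to $D$, and so do the remaining arms together. Hence $D\le2K_*L$, and Theorem 1 gives the claim.

### F.2 A testing argument

All instances use the same context law. Draw $i\in[h]$ and $j\in[L]$ uniformly, then draw uniformly from the five vectors
$$\tfrac12(0,\pm e_i),\qquad\tfrac12(e_j,\sigma e_1)\quad(\sigma=-1,0,1).$$

Rewards take values in $\{\pm1\}$, so the noise is $1$-subgaussian. All means will lie in $[-1/2,1/2]$. Two such reward laws whose means differ by $2\Delta$ have KL divergence at most $\frac{16}3\Delta^2$, by comparison with the $\chi^2$ divergence. The law of a record is determined by $\Pr(A=a\mid x^{\rm o})$ and $\mathbb E[r\mid x^{\rm o},A]$.

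Each construction has a reference arm, relabelled $0$, and $b$ candidate arms. Any other arm has $w_a=0$. Put $p_a=\gamma_a$ for $a\ne0$, and $p_0=1-\sum_{a\ne0}\gamma_a\ge1/2$. We will always have $\Pr(A=a\mid x^{\rm o})=p_a$, so that $G_a=p_a\Sigma\succeq\gamma_a\Sigma$.

There are $m$ *test contexts*, each of probability $1/(5m)$. They lie in disjoint sets of contexts, called *groups*. An instance is indexed by $\theta=(\theta_1,\dots,\theta_m)$, where each $\theta_j$ is $0$ or a candidate. Both constructions have the following properties.

- At test context $j$, arm $0$ has mean $\Delta$ and candidate $a$ has mean $2\Delta\mathbf 1\{\theta_j=a\}$. The logging policy there is $p$.
- Changing $\theta_j$ from $0$ to $a$ changes mean rewards only for arm $a$ in group $j$, and by $2\Delta$ in absolute value. We write $\theta^{j,a}$ for the changed index.

Draw the $\theta_j$ independently, equal to $0$ with probability $1/2$ and otherwise uniform over the candidates. Let $P_\theta$ be the law of all observations. An overline denotes averaging over uniform $j$, a uniform candidate $a$, and $\theta$ drawn conditionally on $\theta_j=0$. Write $\overline{\rm KL}$ for the average of ${\rm KL}(P_\theta\|P_{\theta^{j,a}})$.

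**Lemma 3.** If $\overline{\rm KL}\le1/2$, the Bayes regret is at least $T\Delta/20$. In the chain rule for $\overline{\rm KL}$, online rewards contribute at most $11\Delta^2T/(mb)$, and the average number of queries in group $j$ is at most $2M/m$.

*Proof.* Let $\psi_{t,j}$ be the probability of playing arm $0$ in round $t$, given the earlier observations and that test context $j$ arrives. As a function of those observations, it does not depend on $\theta$. Playing another arm costs at least $\Delta$ if $\theta_j=0$, and playing arm $0$ costs $\Delta$ otherwise. The Bayes regret in round $t$ is thus at least
$$\frac\Delta{10}\,\overline{\big(1-\mathbb E_\theta\psi_{t,j}+\mathbb E_{\theta^{j,a}}\psi_{t,j}\big)}\ge\frac\Delta{10}\Big(1-\sqrt{\overline{\rm KL}/2}\Big),$$
by the Pinsker and Jensen inequalities. This proves the first claim.

Conditioning on $\theta_j=0$ at most doubles the prior expectation of a nonnegative count. The numbers of plays of candidate $a$ in group $j$ sum to at most $T$, so their average is at most $2T/(mb)$. Each such play contributes at most $\frac{16}3\Delta^2$. Likewise, the query counts of the groups sum to at most $M$. ∎

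### F.3 The hidden coordinates

Take $m=h$, $b=K-1$, $\pi_b\equiv p$ and $\Delta=\frac1{100}\sqrt{hb/T}$. Test context $i$ is $\frac12(0,e_i)$, and group $i$ consists of the contexts with $x^{\rm h}=\pm e_i/2$. Set all $u_a=0$, and
$$v_{0,i}=2\Delta,\qquad v_{a,i}=4\Delta\mathbf 1\{\theta_i=a\}.$$
The condition on $T$ gives $4\Delta\sqrt h\le\min_a\rho_a/25$, so these instances belong to $\mathcal P(\gamma,\rho)$.

Given $(x^{\rm o},A)$, the vector $x^{\rm h}$ is symmetric, so $\mathbb E[r\mid x^{\rm o},A]=0$. Thus neither the log nor the queries depend on $\theta$. Lemma 3 gives $\overline{\rm KL}\le11\cdot10^{-4}$, and hence regret at least $\sqrt{h(K-1)T}/2000$.

### F.4 The visible coordinates

Let $i_*$ attain the maximum defining $K_*$. The candidates are the $b=\min\{i_*,K-1\}$ arms with the largest $\nu_a$, and the reference arm is any other arm. Then $b\ge K_*/2$, and every candidate has $\nu_a\ge K_*$.

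Take $m=L$ and $\Delta=\frac1{100}\sqrt{LK_*/T}$, so that $\Delta\sqrt L\le\min_a\rho_a/100$. Test context $j$ is $\frac12(e_j,0)$, and group $j$ consists of the contexts with $x^{\rm o}=e_j/2$. Set $v_0=0$ and
$$u_{0,j}=2\Delta,\qquad u_{a,j}=4\Delta\mathbf 1\{\theta_j=a\}.$$
The logging policy equals $p$ except where stated below. There are two kinds of candidates.

*Candidates with $1/N\ge\rho_a^2/M$.* Set $v_a=0$. Changing $\theta_j$ from $0$ to $a$ does not affect the queries. Since $K_*\le\nu_a\le2T/(N\gamma_a)$, the log contributes a divergence of at most
$$N\cdot\frac{3\gamma_a}{5L}\cdot\frac{16}3\Delta^2\le\frac{7\Delta^2T}{LK_*}.$$

*Candidates with $1/N<\rho_a^2/M$.* Set $v_a=\rho_ae_1/2$ and $\epsilon_a=12\Delta/\rho_a\le1/2$. When $\theta_j=a$, let
$$\pi_b\big(a\mid\tfrac12(e_j,\sigma e_1)\big)=\gamma_a(1-\sigma\epsilon_a),\qquad\pi_b\big(0\mid\tfrac12(e_j,\sigma e_1)\big)=p_0+\sigma\gamma_a\epsilon_a .$$
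Averaging over $\sigma$ shows that the law of $A$ given $x^{\rm o}$ is still $p$. Moreover,
$$\mathbb E[r\mid x^{\rm o}=e_j/2,A=a]=2\Delta+\sum_{\sigma=-1}^1\frac{1-\sigma\epsilon_a}3\cdot\frac{\sigma\rho_a}4=2\Delta-\frac{\epsilon_a\rho_a}6=0 .$$
This is also its value when $\theta_j=0$. The logged mean of arm $0$ is unchanged because $v_0=0$. Hence the log has the same law under $\theta$ and $\theta^{j,a}$. If $N=\infty$, all candidates are of this kind, and the law of the log is the same for every $\theta$.

Here $K_*\le\nu_a\le2T\rho_a^2/(M\gamma_a)$. By comparison with $\chi^2$, each query in group $j$ contributes a divergence of at most
$$\frac{(\gamma_a\epsilon_a)^2}{\gamma_a/2}+\frac{(\gamma_a\epsilon_a)^2}{1/4}\le4\gamma_a\epsilon_a^2\le\frac{1152\,\Delta^2T}{MK_*}.$$
Queries outside group $j$ contribute nothing.

In both cases $\|u_a\|\le1/25$ and $\|v_a\|\le\rho_a/2$. The instances therefore belong to $\mathcal P(\gamma,\rho)$, and all means lie in $[-1/2,1/2]$. Adding the contributions of rewards, log and queries with Lemma 3,
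$$\overline{\rm KL}\le(22+7+2304)\frac{\Delta^2T}{LK_*}<\frac12 .$$
The regret is thus at least $\sqrt{LK_*T}/2000$. The larger of this bound and that of Section F.3 proves the theorem. ∎

## Appendix G: Proof of Proposition 3

Play each arm for $\lceil T^{1/3}\rceil$ rounds, querying every time. For a fixed instance this costs $o(\sqrt T)$. Least squares gives estimates with $\|\tilde v_a-v_a\|=O_P(T^{-1/6})$. Put $\epsilon=T^{-1/12}$ and
$$Q_a=2\tilde v_a\tilde v_a^\top+2\epsilon^2I.$$
Then $v_av_a^\top\preceq Q_a$ with probability tending to one, and $Q_a\to2v_av_a^\top$ in probability.

The matrix $\Omega_a(Q)=\mathbb E[\omega(a)^2\|x^{\rm h}\|_Q^2x^{\rm o}x^{{\rm o}\top}]$ is linear in $Q$, and its coefficients are means of bounded variables. Its empirical version $\hat\Omega_a(Q)$ from these rounds therefore has error $O_P(T^{-1/6})\|Q\|$, uniformly in $Q$. Set
$$\rho_a^2=\lambda_{\max}\big(G_a^{-1/2}\hat\Omega_a(Q_a)G_a^{-1/2}\big)+\epsilon .$$
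Assumption 1 then holds with probability tending to one, and $\rho_a^2\to2\bar\rho_a^2$ in probability.

Run Algorithm 2 on the remaining rounds with confidence parameter $\delta/2$ and a query available in each round, so that $\kappa_a=\rho_a^2$. By the properties of $\operatorname{df}$,
$$D(\rho)\le2D(\bar\rho)+\max_a\frac{|\rho_a^2-2\bar\rho_a^2|}{\mu_a}.$$
For large $T$, with probability at least $1-\delta/2$, the inputs are valid and the last term is at most one. Theorem 1 completes the proof. ∎
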